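# Minimax Analysis of Noise-free Private Sampling for Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Private sampling* generates synthetic data by fitting a model deterministically and releasing independent draws from it. No noise is added to the data, the statistics or the parameters. The existing guarantee for high-dimensional marginals needs regular data and a sample size polynomial in the number of queries.

We show that a log-linear model fitted by penalized maximum likelihood is $(\varepsilon,\delta)$-differentially private when used in this way. For $k$ arbitrary queries and every dataset of $n$ records from a universe of size $N$, its error is $O(\sqrt{\log N\log k\log(1/\delta)/(\varepsilon n)})$. The dependence on $n$, $\varepsilon$ and $k$ matches the best noise-adding mechanisms. We also prove lower bounds for all samplers. For large $k$ and $N$, they determine the minimax error up to constants under pure privacy, and under approximate privacy when at least $C\varepsilon n$ records are released. The optimal rates in $n$ are $n^{-1/4}$, $n^{-1/3}$ and $n^{-1/2}$ for pure, concentrated and approximate privacy, respectively.

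## 1 Introduction

We study synthetic data of the form

$$
Y_1,\dots,Y_m\ \overset{\mathrm{i.i.d.}}{\sim}\ \mu_D, \tag{1}
$$

where the distribution $\mu_D$ is a deterministic function of a dataset $D$ of $n$ records. The sample should be differentially private, and it should reproduce the averages of $k$ bounded queries over $D$. The only randomness available to protect the data is the draw in (1).

When noise may be added, the achievable accuracy is well understood. Over a universe of size $N$, private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012) has error of order

$$
\left(\frac{\log k\,\sqrt{\log N\log(1/\delta)}}{\varepsilon n}\right)^{1/2}, \tag{2}
$$

which is optimal for large $k$ and $N$ (Bun et al., 2014; Lyu and Talwar, 2025). Some algorithms obtain privacy by sampling from exponential weights (Hsu et al., 2013; Gaboardi et al., 2014; González et al., 2024). They feed the samples back into the fit, so their models are random and they are not of the form (1).

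Much less is known about (1). Sampling from smoothed histograms is private (Machanavajjhala et al., 2008; Wasserman and Zhou, 2010), but the required smoothing grows with the number of cells. For generative adversarial networks, Lin et al. (2021) obtain a guarantee with $\delta$ of order $m/n$.

The closest work is that of Boedihardjo et al. (2022), who asked whether private synthetic data can be produced without adding noise. They gave a positive answer for marginals of degree $w$ on $\{0,1\}^q$. Their accuracy guarantee assumes data drawn from a density bounded by a multiple of the uniform one, and their privacy guarantee needs $n\gg q^{2w}$ for fixed $w$. Pierquin et al. (2023) examine these requirements in practice. The general problem has remained open: *can (1) be accurate on every dataset for exponentially many queries, and how much accuracy is lost by giving up noise?*

We answer this question with a regularized maximum-entropy model (Dudík et al., 2007). Let $\kappa$ be the inverse strength of its penalty. A standard stability argument (Bousquet and Elisseeff, 2002) shows that changing one record moves the log-density by $O(\kappa/n)$. Composition theorems (Dwork et al., 2010) then charge a divergence of order $\kappa^2/n^2$ for each released record, which leads to error $n^{-1/3}$. Our main observation is that the divergence is in fact $O(\kappa/n^2)$, because the fitted moments cannot move far in the direction in which the parameter moves. Saving this factor of $\kappa$ gives the rate $n^{-1/2}$.

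### 1.1 Our Contributions

We analyze one algorithm under three notions of privacy. Up to constants, it achieves the following.

| Privacy | Records released | Error |
|---|---|---|
| pure | $(\varepsilon n/\log N)^{1/2}$ | $\sqrt{\log k}\,\big(\log N/(\varepsilon n)\big)^{1/4}$ |
| concentrated | $(\varepsilon n/\log N)^{2/3}$ | $\sqrt{\log k}\,\big(\log N/(\varepsilon n)\big)^{1/3}$ |
| approximate | $\varepsilon n$ | $\sqrt{\log k}\,\big(\log N\log(1/\delta)/(\varepsilon n)\big)^{1/2}$ |

- We prove upper bounds for every dataset, every family of queries and every $m$ (Theorems 1 and 2). The last row is within a factor $(\log N\log(1/\delta))^{1/4}$ of (2).
- We prove lower bounds for all mechanisms of the form (1) (Theorem 3). They match up to constants for every $m$ under pure privacy, and for $m\ge C\varepsilon n$ under approximate privacy. In particular, giving up noise has a polynomial cost under pure privacy, where general mechanisms attain $n^{-1/3}$ (Blum et al., 2013).
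- In the setting of Boedihardjo et al. (2022), we reduce the sample size from $q^{2w}$ to $O(w^2\log^2q)$, keeping pure privacy and polynomial running time (Corollary 1).

Two gaps remain. Under concentrated privacy our bounds differ by up to $(\log N)^{1/4}$. Under approximate privacy with $m<C\varepsilon n$, we do not determine the powers of $\log N$ and $\log(1/\delta)$.

### 1.2 Notations

Logarithms are natural and $[r]=\{1,\dots,r\}$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm D_\tau$ for the Rényi divergence of order $\tau$. We also use

$$
J(\mu,\mu')=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu),\qquad H^2(\mu,\mu')=\sum_x\big(\sqrt{\mu(x)}-\sqrt{\mu'(x)}\big)^2 .
$$

For a function $f$, $f(\mu)$ is its mean under $\mu$ and $f(D)$ is its average over the dataset $D$. We abbreviate $\Lambda=\log N\log k$ and $\ell=\log(1/\delta)$.

## 2 Preliminaries

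### 2.1 Problem Setup

Let $\mathcal X$ be a set of size $N$. A *workload* is a map $\phi:\mathcal X\to[-1,1]^k$, whose coordinates are the queries. Two datasets in $\mathcal X^n$ are *neighbors* if they differ in one record. We assume throughout that $k,N\ge3$, $0<\varepsilon\le1$ and $0<\delta\le1/e$.

**Definition 1 (Private sampler).** A *sampler* is a map $D\mapsto\mu_D$ from $\mathcal X^n$ to distributions on $\mathcal X$, together with an integer $m\ge1$. For neighbors $D,D'$, put $P=\mu_D^{\otimes m}$ and $Q=\mu_{D'}^{\otimes m}$. The sampler satisfies

- *pure privacy* if $P(E)\le e^\varepsilon Q(E)$,
- *concentrated privacy* if $\mathrm D_\tau(P\|Q)\le\tau\varepsilon^2/2$ (Bun and Steinke, 2016),
- *approximate privacy* if $P(E)\le e^\varepsilon Q(E)+\delta$,

for all neighbors, all events $E$ and all $\tau>1$. Its *error* is

$$
\max_{D\in\mathcal X^n}\ \mathbb E\,\Big\|\frac1m\sum_{j=1}^m\phi(Y_j)-\phi(D)\Big\|_\infty .
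$$

Our results are expressed through three rates:

$$
\begin{aligned}
\rho_{\rm pure}&=\sqrt{\frac{m\Lambda}{\varepsilon n}}+\sqrt{\frac{\log k}{m}},\\
\rho_{\rm conc}&=\sqrt{\frac{\sqrt m\,\Lambda}{\varepsilon n}}+\sqrt{\frac{\log k}{m}},\\
\rho_{\rm app}&=\frac{\sqrt{(m+\varepsilon n)\Lambda\ell}}{\varepsilon n}+\sqrt{\frac{\log k}{m}}.
\end{aligned}
$$

In each rate the first term is the bias of the model and the second is the sampling error.

### 2.2 Example Applications

**Example 1 (Marginals).** Take $\mathcal X=\{0,1\}^q$, and let each query indicate that at most $w$ given coordinates take given values. Then $\log N=q\log2$ and $k\le(2q+1)^w$.

**Example 2 (Learning from synthetic data).** Let the records be labeled examples and let the queries be the bounded losses of $k$ predictors. If the sampler has error $\alpha$, the empirical risk minimizer on the synthetic sample has expected excess risk at most $2\alpha$ on $D$.

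## 3 Penalized Maximum-Entropy Sampling

### 3.1 The Ideal Model

Fix a reference distribution $\nu$ that does not depend on the data. Define the log-linear family $\nu_\theta(x)=\nu(x)\exp(\langle\theta,\phi(x)\rangle-A(\theta))$, where $A(\theta)$ normalizes. For every $\mu\ll\nu$,

$$
\mathrm{KL}(\mu\|\nu)-\langle\theta,\phi(\mu)\rangle=\mathrm{KL}(\mu\|\nu_\theta)-A(\theta). \tag{3}
$$

Given $\kappa>0$, set

$$
p=2\log k,\qquad p^*=\frac p{p-1},\qquad \beta=\frac{\kappa}{2e\log k},\qquad \Psi(v)=\frac\beta2\|v\|_p^2 .
$$

We have $\|v\|_\infty\le\|v\|_p\le\sqrt e\,\|v\|_\infty$. Differentiation gives

$$
\langle\nabla\Psi(v),v\rangle=\beta\|v\|_p^2,\qquad\|\nabla\Psi(v)\|_{p^*}=\beta\|v\|_p. \tag{4}
$$

For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is convex and $(p-1)$-smooth with respect to $\|\cdot\|_p$ (Beck, 2017, Example 5.11). Hence $\Psi$ is $\kappa$-smooth with respect to $\|\cdot\|_\infty$. By Beck (2017, Theorem 5.8), this is equivalent to each of

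$$
\Psi(v')\le\Psi(v)+\langle\nabla\Psi(v),v'-v\rangle+\frac\kappa2\|v'-v\|_\infty^2, \tag{5}
$$

$$
\langle\nabla\Psi(v)-\nabla\Psi(v'),v-v'\rangle\ge\frac1\kappa\|\nabla\Psi(v)-\nabla\Psi(v')\|_1^2. \tag{6}
$$

The ideal model minimizes

$$
\mathcal L(\mu)=\Psi(\phi(D)-\phi(\mu))+\mathrm{KL}(\mu\|\nu).
$$

The dual problem maximizes the penalized log-likelihood $\langle\theta,\phi(D)\rangle-A(\theta)-\|\theta\|_{p^*}^2/(2\beta)$. Its optimality condition is the case $a=\phi(D)$ of the following definition.

**Definition 2 (Self-consistency).** A parameter $\theta$ is *self-consistent at* $a\in\mathbb R^k$ if $\theta=\nabla\Psi(a-\phi(\nu_\theta))$.

### 3.2 Computing the Model

Privacy must hold for the parameter that is actually computed. We use entropic fictitious play (Chen et al., 2023) in the form of Nitanda et al. (2023), which keeps only running averages of the statistics. Our stopping rule makes the output exactly self-consistent at a point near $\phi(D)$.

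> **Algorithm 1: Penalized maximum-entropy sampling**
>
> **Input:** $D,\ \nu,\ \kappa,\ m$. Set $\gamma=1/(2\kappa+2)$ and $y_0=\phi(\nu)$.
>
> **For** $j=0,1,\dots$
> 1. Set $\theta_j=\nabla\Psi(\phi(D)-y_j)$ and $\hat y_j=\phi(\nu_{\theta_j})$.
> 2. If $\|\hat y_j-y_j\|_\infty\le1/n$, set $\theta_D=\theta_j$ and leave the loop.
> 3. Set $y_{j+1}=(1-\gamma)y_j+\gamma\hat y_j$.
>
> **Return** $m$ independent draws from $\mu_D=\nu_{\theta_D}$.

An iteration takes $O(k\,|\mathrm{supp}\,\nu|)$ operations in exact real arithmetic. Only the draws are released.

**Proposition 1.** *Algorithm 1 stops after $O((1+\kappa)\log(n(2+\kappa)))$ iterations. Its parameter $\theta_D$ is self-consistent at a point $a_D$ with $\|a_D-\phi(D)\|_\infty\le1/n$.*

The proof is in Appendix A.

## 4 Upper Bounds

### 4.1 Privacy

The next lemma controls both the largest and the average change of the log-density. Both bounds are linear in $\kappa$.

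**Lemma 1.** *Let $\theta$ and $\theta'$ be self-consistent at $a$ and $a'$, and put $\Delta=\|a-a'\|_\infty$. Then*

$$
\max_{x\in\mathrm{supp}\,\nu}\Big|\log\frac{\nu_\theta(x)}{\nu_{\theta'}(x)}\Big|\le2\kappa\Delta,\qquad J(\nu_\theta,\nu_{\theta'})\le\frac{\kappa\Delta^2}4 .
$$

*Proof.* Write $y=\phi(\nu_\theta)$, $y'=\phi(\nu_{\theta'})$ and $u=\|\theta-\theta'\|_1$. In a log-linear family, $J(\nu_\theta,\nu_{\theta'})=\langle\theta-\theta',y-y'\rangle$. Apply (6) with $v=a-y$ and $v'=a'-y'$. This gives

$$
J(\nu_\theta,\nu_{\theta'})+\frac{u^2}\kappa\le\langle\theta-\theta',a-a'\rangle\le u\Delta .
$$

Since $J\ge0$, we get $u\le\kappa\Delta$. We also get $J\le u\Delta-u^2/\kappa\le\kappa\Delta^2/4$. Finally, $|\langle\theta-\theta',\phi(x)\rangle|\le u$ for every $x$, and therefore $|A(\theta)-A(\theta')|\le u$. So the log-ratio is at most $2u$ in absolute value. ∎

**Theorem 1.** *For every $\nu$ and every workload, Algorithm 1 satisfies pure, concentrated or approximate privacy when, respectively,*

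$$
\kappa=\frac{\varepsilon n}{8m},\qquad\kappa=\frac{\varepsilon n}{8\sqrt m},\qquad\kappa=\frac{(\varepsilon n)^2}{48\,\ell\max\{m,\varepsilon n\}}. \tag{7}
$$

*Proof.* Let $D,D'$ be neighbors. Then $\|\phi(D)-\phi(D')\|_\infty\le2/n$, so $\|a_D-a_{D'}\|_\infty\le4/n$. Put $W=\log(\mu_D/\mu_{D'})$ and $J=J(\mu_D,\mu_{D'})$. By Lemma 1,

$$
|W|\le\frac{8\kappa}n,\qquad J\le\frac{4\kappa}{n^2}.
$$

With the first choice of $\kappa$ we have $|\sum_jW(Y_j)|\le\varepsilon$, which is pure privacy.

A bound $|W|\le b$ implies $\mathrm D_\tau(\mu_D\|\mu_{D'})\le\tau b^2/2$ (Bun and Steinke, 2016). Rényi divergence adds over independent draws, so the second choice gives concentrated privacy.

For the third choice, let $\tau=2\ell/\varepsilon\ge1$. Then $\tau|W|\le16\ell\kappa/(\varepsilon n)\le1$. All expectations below are under $\mu_D$. Since $x(1-e^{-x})\ge x^2/2$ on $[-1,1]$,

$$
\mathbb EW^2\le2\,\mathbb E[W(1-e^{-W})]=2J .
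$$

Also $\mathbb EW\le J$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ now gives $\mathbb Ee^{\tau W}\le\exp(3\tau^2J)$. By Markov's inequality and independence,

$$
\mathbb P\Big(\sum_{j=1}^mW(Y_j)>\varepsilon\Big)\le\exp(-\tau\varepsilon+3m\tau^2J)\le\exp\Big(-2\ell+\frac{48m\ell^2\kappa}{(\varepsilon n)^2}\Big)\le\delta .
$$

Outside this event the likelihood ratio is at most $e^\varepsilon$, which proves approximate privacy. ∎

### 4.2 Accuracy

We bound the bias by comparison with an arbitrary distribution, in the manner of Dudík et al. (2007).

**Lemma 2.** *For every dataset $D$ and every distribution $P\ll\nu$,*

$$
\|\phi(\mu_D)-\phi(D)\|_\infty\le2\|\phi(P)-\phi(D)\|_\infty+\sqrt{\frac{6\,\mathrm{KL}(P\|\nu)\log k}\kappa}+\frac3n .
$$

*Proof.* Let $v=a_D-\phi(\mu_D)$, so that $\theta_D=\nabla\Psi(v)$. Apply (3) to $P$ and to $\mu_D$ and subtract:

$$
\langle\theta_D,\phi(P)-\phi(\mu_D)\rangle=\mathrm{KL}(P\|\nu)-\mathrm{KL}(P\|\mu_D)-\mathrm{KL}(\mu_D\|\nu)\le\mathrm{KL}(P\|\nu).
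$$

By (4) and Hölder's inequality,

$$
\beta\|v\|_p^2=\langle\theta_D,v\rangle\le\beta\|v\|_p\,\|a_D-\phi(P)\|_p+\mathrm{KL}(P\|\nu).
$$

Hence $\|v\|_\infty\le\|v\|_p\le\sqrt e\,\|a_D-\phi(P)\|_\infty+\sqrt{\mathrm{KL}(P\|\nu)/\beta}$. The claim follows from $\|a_D-\phi(D)\|_\infty\le1/n$ and the definition of $\beta$. ∎

**Theorem 2.** *Let $\nu$ be uniform. For every workload, the three choices in (7) give error at most $20\rho_{\rm pure}$, $20\rho_{\rm conc}$ and $20\rho_{\rm app}$, respectively.*

*Proof.* Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$
\mathbb E\Big\|\frac1m\sum_{j=1}^m\phi(Y_j)-\phi(\mu_D)\Big\|_\infty\le\sqrt{\frac{2\log(2k)}m}\le2\sqrt{\frac{\log k}m}. \tag{8}
$$

In Lemma 2, let $P$ be the empirical distribution of $D$, for which $\mathrm{KL}(P\|\nu)\le\log N$. The bias is then at most $\sqrt{6\Lambda/\kappa}+3/n$. For each choice in (7), $\sqrt{6\Lambda/\kappa}$ is at most $17$ times the first term of the rate. That term is at least $1/n$. ∎

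In Example 1, a uniform $\nu$ costs time exponential in $q$. For worst-case data, polynomial time is impossible under cryptographic assumptions (Ullman and Vadhan, 2011). For regular data, the random reduced space of Boedihardjo et al. (2022) removes $N$ from both the fitting time and the sample size.

**Corollary 1.** *Let $\alpha\in(0,1]$, $R\ge1$ and $m=\lceil\alpha^{-2}\log k\rceil$. Let $\nu$ be the empirical distribution of $\lceil Rm\rceil$ independent uniform points of $\mathcal X$. Suppose the records are i.i.d. from a distribution $P$ with $\max_xP(x)\le R/N$. Then the expected maximal query error of Algorithm 1 is $O(\alpha)$, provided that*

$$
n\ge\frac{m^2\log(eR)}\varepsilon\quad\text{(pure privacy)}\qquad\text{or}\qquad n\ge\frac{m\,\ell\log(eR)}\varepsilon\quad\text{(approximate privacy)}.
$$

The proof is in Appendix B. By Theorem 1, privacy holds for all datasets and every realization of $\nu$. For marginals with constant $\alpha,\varepsilon,R$, pure privacy thus needs only $O(w^2\log^2q)$ records.

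## 5 Lower Bounds

The results of this section apply to every sampler, with no restriction on the model or on computation. Let $\rho'_{\rm conc}$ be $\rho_{\rm conc}$ with $\log N$ replaced by $\sqrt{\log N}$.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $\rho\in(0,1]$ and suppose $\min\{k,N\}\ge(2\log(kN)/\rho)^C$. There is a workload, depending only on $(k,N,\rho)$, on which a sampler has error at least $c\rho$ in each of these cases:*

1. *it satisfies pure privacy and $\rho\le\rho_{\rm pure}$;*
2. *it satisfies concentrated privacy and $\rho\le\rho'_{\rm conc}$;*
3. *it satisfies approximate privacy, with $\delta\le\varepsilon^2/16$, $m\ge C\varepsilon n$ and $\rho=\rho_{\rm app}$.*

For every $m$,

$$
\rho_{\rm pure}\ge\sqrt{\log k}\,\Big(\frac{\log N}{\varepsilon n}\Big)^{1/4},\qquad \rho'_{\rm conc}\ge\sqrt{\log k}\,\Big(\frac{\sqrt{\log N}}{\varepsilon n}\Big)^{1/3}.
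$$

So in each of the first two cases, one workload is hard for all $m$ simultaneously. Case 3 covers synthetic datasets of full size $m=n$ when $\varepsilon\le1/C$. In that regime the minimax error is $\Theta(\varepsilon^{-1}\sqrt{\Lambda\ell/n})$.

### 5.1 The Hard Workload

We place many copies of a cube side by side, as in the composition technique of Bun et al. (2014). Set

$$
r=\Big\lfloor\frac{\log k}2\Big\rfloor,\qquad d=\Big\lfloor\frac{\log N}2\Big\rfloor,\qquad h=\Big\lceil\frac{10^6}{\rho^2}\Big\rceil,\qquad s=rh .
$$

If $C\ge10^6$ is large enough, the hypothesis of Theorem 3 gives

$$
r\ge\max\Big\{5,\frac{\log k}4\Big\},\qquad d\ge\max\Big\{64,\frac{\log N}4\Big\},\qquad9h^2d\le\sqrt k,\qquad s\le e^{d/32}. \tag{9}
$$

A record is a pair $(b,z)$, where $b=(g,j)\in[r]\times[h]$ is its *block* and $z\in\{\pm1\}^d$. Let $\Omega$ be a multiset of at most $8h^2$ vectors in $\{\pm1\}^h$ such that a uniform element has 4-wise independent uniform coordinates (Alon et al., 1986). The queries are

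$$
(g,j,z)\mapsto\sigma_g\,\omega_j\,z_i\qquad\text{and}\qquad(g,j,z)\mapsto\sigma_g,
$$

for $\sigma\in\{\pm1\}^r$, $\omega\in\Omega$ and $i\in[d]$.

By (9) there are at most $k$ queries and at most $N$ records. We repeat queries and duplicate records to reach these sizes. Merging the duplicates in the output of a sampler preserves its privacy and its error, so we may ignore them.

For $v=(v_b)_b\in[-1,1]^{s\times d}$, define $f_v(b,z)=\langle z,v_b\rangle/d$.

**Lemma 3.** *For all distributions $\mu,\mu'$ and all such $v$,*

$$
|f_v(\mu)-f_v(\mu')|\le\sqrt{3h}\,\|\phi(\mu)-\phi(\mu')\|_\infty .
$$

*Proof.* Put $\xi_{b,i}=\sum_zz_i(\mu-\mu')(b,z)$. Hölder's inequality gives, for any bounded random variable $Z$ that is not identically zero,

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}. \tag{10}
$$

For $x\in\mathbb R^h$ and uniform $\omega\in\Omega$, we have $\mathbb E\langle\omega,x\rangle^2=\|x\|_2^2$ and $\mathbb E\langle\omega,x\rangle^4\le3\|x\|_2^4$. Thus $\mathbb E|\langle\omega,x\rangle|\ge\|x\|_2/\sqrt3\ge\|x\|_1/\sqrt{3h}$. Fix $i$, maximize over $\sigma$, and then average over $\omega$:

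$$
\|\phi(\mu)-\phi(\mu')\|_\infty\ge\sum_g\mathbb E_\omega\Big|\sum_j\omega_j\,\xi_{(g,j),i}\Big|\ge\frac1{\sqrt{3h}}\sum_b|\xi_{b,i}| .
$$

The claim follows because $f_v(\mu)-f_v(\mu')=d^{-1}\sum_{b,i}v_{b,i}\xi_{b,i}$. ∎

Call a sampler *accurate* if its error is at most $1/(6\sqrt{3h})$. By Jensen's inequality and Lemma 3, an accurate sampler satisfies

$$
|f_v(\mu_D)-f_v(D)|\le\tfrac16\qquad\text{for all }D\text{ and }v. \tag{11}
$$

A sampler that is not accurate has error at least $\rho/15000$.

The second family of queries accounts for the sampling error. The following lemma is proved in Appendix C.

**Lemma 4.** *If $n\ge r$, every sampler has error at least $\frac1{64}\min\{1,\sqrt{r/m}\}$.*

### 5.2 Analysis via Packing

For the first two cases we apply a packing argument (Hardt and Talwar, 2010) inside each block.

*Proof of Theorem 3, cases 1 and 2.* Suppose first that the first term of the rate is less than $\rho/2$. Then $n\ge\log k\ge r$ and $\sqrt{\log k/m}\ge\rho/2$, so Lemma 4 gives error at least $\rho/256$.

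Otherwise the first term is at least $\rho/2$. The choice of $h$ and (9) then give

$$
sd\ge\frac{16\varepsilon n}m\quad\text{in case 1},\qquad s\sqrt d\ge\frac{8\varepsilon n}{\sqrt m}\quad\text{in case 2}. \tag{12}
$$

Suppose for contradiction that the sampler is accurate. Draw independent uniform vectors $V_b\in\{\pm1\}^d$. Let $D$ contain $n_b$ copies of $(b,V_b)$, where the $n_b\le n/s+1$ are fixed nonnegative integers with sum $n$. Put

$$
E_b=\{(b,z):\langle z,V_b\rangle\ge d/2\}.
$$

We have $f_V(D)=1$ and $f_V\le\frac12+\frac12\sum_b\mathbf 1_{E_b}$. So (11) gives $\sum_b\mu_D(E_b)\ge1/2$.

Let $\pi_b$ be the expected mass that $\mu_D$ gives to block $b$, so that $\sum_b\pi_b=1$. Form $D^b$ by replacing $V_b$ with an independent copy. Then $D^b$ has the law of $D$ and is independent of $V_b$. By Hoeffding's inequality,

$$
\mathbb E\,\mu_{D^b}(E_b)\le e^{-d/8}\pi_b .
$$

*Case 1.* Apply pure privacy to the event that all $m$ draws equal a given point. This shows $\mu_D\le e^{\varepsilon/m}\mu_{D'}$ for neighbors, and hence $\mu_D\le e^{\varepsilon n_b/m}\mu_{D^b}$. By (12),

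$$
\frac12\le\exp\Big(\frac{\varepsilon n}{ms}+1-\frac d8\Big)\le e^{1-d/16}.
$$

This is false because $d\ge64$.

*Case 2.* By additivity, neighbors satisfy $\mathrm D_\tau(\mu_D\|\mu_{D'})\le\tau\varepsilon^2/(2m)$. Changing $t$ records multiplies this bound by at most $t^2$ (Bun and Steinke, 2016). Thus $\mathrm D_2(\mu_D\|\mu_{D^b})\le n_b^2\varepsilon^2/m\le d/32+2$, by (12). The Cauchy–Schwarz inequality gives $\mu_D(E_b)\le e^{d/64+1}\sqrt{\mu_{D^b}(E_b)}$. Take expectations and sum over $b$, using $\sum_b\sqrt{\pi_b}\le\sqrt s\le e^{d/64}$:

$$
\frac12\le e^{d/64+1}\,e^{-d/16}\,e^{d/64}=e^{1-d/32}.
$$

This is again false. ∎

### 5.3 Analysis via Fingerprinting

Under approximate privacy we cannot compare densities pointwise. Independence of the draws gives a bound in Hellinger distance instead. Working with groups of records, as in Steinke and Ullman (2016), recovers the dependence on $\delta$.

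**Lemma 5.** *Suppose a sampler satisfies approximate privacy with $\delta\le\varepsilon^2/16$. If $D$ and $D'$ differ in at most $t=\lfloor\ell/(2\varepsilon)\rfloor$ records, then $H^2(\mu_D,\mu_{D'})\le2\ell/m$.*

*Proof.* Let $P=\mu_D^{\otimes m}$ and $Q=\mu_{D'}^{\otimes m}$. Iterating the privacy inequality gives, for every event $E$,

$$
P(E)\le e^{t\varepsilon}\Big(Q(E)+\frac\delta\varepsilon\Big)\le\delta^{-1/2}Q(E)+\frac14 .
$$

For $E=\{P>4\delta^{-1/2}Q\}$ this yields $P(E)\le1/2$. Outside $E$ we have $\sqrt{PQ}\ge\delta^{1/4}P/2$. Therefore

$$
e^{-mH^2/2}\ge\Big(1-\frac{H^2}2\Big)^m=\sum\sqrt{PQ}\ge\frac{\delta^{1/4}}4\ge\delta .
$$

Taking logarithms proves the lemma. ∎

*Proof of Theorem 3, case 3.* Put $\rho_1=\sqrt{m\Lambda\ell}/(\varepsilon n)$. Since $m\ge10^6\varepsilon n$, we have $\rho_1\le\rho\le3\rho_1$. Together with (9), this gives

$$
\sqrt{sd}\ge\frac{80\,\varepsilon n}{\sqrt{m\ell}},\qquad s\le\frac{10^6(\varepsilon n)^2}{m\ell\log N}\le\frac{\varepsilon n}\ell. \tag{13}
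$$

Let $t$ be as in Lemma 5. Since $\ell\ge\log16>2$, we have $t\ge\ell/(4\varepsilon)$. Set $u=\lceil n/(st)\rceil$ and $\eta=\sqrt{2\ell/m}$. Then

$$
su\le\frac nt+s\le\frac{5\varepsilon n}\ell. \tag{14}
$$

Suppose for contradiction that the sampler is accurate. Draw the vectors $V_b$ independently and uniformly from $[-1,1]^d$. Given $V$, draw independent vectors $X_{b,l}\in\{\pm1\}^d$ for $l\in[u]$, each with independent coordinates and mean $V_b$. Let $D$ contain $n_{b,l}$ copies of $(b,X_{b,l})$, where the integers $0\le n_{b,l}\le t$ are fixed and sum to $n$. This is possible because $sut\ge n$.

**The model correlates with the records.** We have $\mathbb Ef_V(D)=1/3$, so (11) gives $\mathbb Ef_V(\mu_D)\ge1/6$. Define

$$
T_{b,l}(b',z)=\mathbf 1\{b'=b\}\,\langle z,X_{b,l}-V_b\rangle .
$$

The posterior mean under the uniform prior is $\mathbb E[V_b\mid X]=\sum_lX_{b,l}/(u+2)$. Hence

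$$
\mathbb E\Big[\sum_l(X_{b,l}-V_b)\,\Big|\,X\Big]=2\,\mathbb E[V_b\mid X],
$$

which is a form of the fingerprinting identity of Steinke and Ullman (2017). Since $\mu_D$ is a function of $X$,

$$
\sum_{b,l}\mathbb E\,T_{b,l}(\mu_D)=2d\;\mathbb Ef_V(\mu_D)\ge\frac d3. \tag{15}
$$

**Privacy limits this correlation.** Fix $(b,l)$ and write $T=T_{b,l}$ and $\mu=\mu_D$. Let $\mu'$ be the model obtained after resampling $X_{b,l}$ given $V$. At most $t$ records change, so $H(\mu,\mu')\le\eta$ by Lemma 5.

Given $V$ and $\mu'$, the coordinates of $X_{b,l}-V_b$ are independent and centered, with variance at most one. Let $\pi_b$ again denote the expected mass of block $b$, which is the same under $\mu$ and $\mu'$. Then

$$
\mathbb E\int T\,d\mu'=0,\qquad\mathbb E\int T^2\,d\mu'\le d\,\pi_b .
$$

Now write $\mu-\mu'=2\sqrt{\mu'}(\sqrt\mu-\sqrt{\mu'})+(\sqrt\mu-\sqrt{\mu'})^2$. Using the Cauchy–Schwarz inequality for the first term and $|T|\le2d$ for the second, we obtain

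$$
\mathbb E\,T(\mu)\le2\eta\sqrt{d\,\pi_b}+2d\,\eta^2 .
$$

Sum over $(b,l)$, use $\sum_b\sqrt{\pi_b}\le\sqrt s$, and compare with (15). After dividing by $d$, the bounds (13) and (14) give

$$
\frac13\le\frac{2su\,\eta}{\sqrt{sd}}+2su\,\eta^2\le\frac{\sqrt2}8+\frac{20\,\varepsilon n}m<\frac13 .
$$

So the sampler is not accurate. Theorem 3 follows with $c=1/15000$. ∎

*Remark.* Each argument needs only the average error under a fixed distribution of datasets. Theorem 3 therefore also covers samplers that use a data-independent random seed and are private for every value of it, such as those with a random reduced space. It suffices to fix a seed whose average error is at most the overall average.

## Conclusion

Independent draws from a penalized log-linear model are differentially private and attain the $n^{-1/2}$ rate of the best query-release mechanisms, with no noise in the fit. For large workloads and universes, the same model is minimax optimal among samplers up to constants under pure privacy, and under approximate privacy when $m\ge C\varepsilon n$. The main remaining question concerns small synthetic samples. On the Boolean cube $\log N$ is proportional to the dimension, so it would be useful to know whether a sampler can match the factor $(\log N)^{1/4}$ in (2) while keeping the rate $n^{-1/2}$.

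## References

- Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7.
- Bach, F. (2015). Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 25.
- Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.
- Blum, A., Ligett, K., and Roth, A. (2013). A learning theory approach to noninteractive database privacy. *J. ACM*, 60.
- Boedihardjo, M., Strohmer, T., and Vershynin, R. (2022). Private sampling: a noiseless approach for generating differentially private synthetic data. *SIAM J. Math. Data Sci.*, 4. arXiv:2109.14839.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.
- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
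- Chen, F., Ren, Z., and Wang, S. (2023). Entropic fictitious play for mean field optimization problem. *JMLR*, 24.
- Dudík, M., Phillips, S., and Schapire, R. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 8.
- Dwork, C., Rothblum, G., and Vadhan, S. (2010). Boosting and differential privacy. *FOCS*.
- Gaboardi, M., Gallego Arias, E., Hsu, J., Roth, A., and Wu, Z. S. (2014). Dual query: practical private query release for high dimensional data. *ICML*.
- González, T., Guzmán, C., and Paquette, C. (2024). Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912.
- Hardt, M., Ligett, K., and McSherry, F. (2012). A simple and practical algorithm for differentially private data release. *NeurIPS*.
- Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
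- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Hsu, J., Roth, A., and Ullman, J. (2013). Differential privacy for the analyst via private equilibrium computation. *STOC*.
- Lin, Z., Sekar, V., and Fanti, G. (2021). On the privacy properties of GAN-generated samples. *AISTATS*.
- Lyu, X. and Talwar, K. (2025). Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. *STOC*.
- Machanavajjhala, A., Kifer, D., Abowd, J., Gehrke, J., and Vilhuber, L. (2008). Privacy: theory meets practice on the map. *ICDE*.
- Nitanda, A., Oko, K., Wu, D., Takenouchi, N., and Suzuki, T. (2023). Primal and dual analysis of entropic fictitious play for finite-sum problems. arXiv:2303.02957.
- Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Pierquin, C., Zimmermann, B., and Boussard, M. (2023). Practical considerations on using private sampling for synthetic data. arXiv:2312.07139.
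- Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 7.
- Steinke, T. and Ullman, J. (2017). Tight lower bounds for differentially private selection. *FOCS*.
- Ullman, J. and Vadhan, S. (2011). PCPs and the hardness of generating private synthetic data. *TCC*.
- Wasserman, L. and Zhou, S. (2010). A statistical framework for differential privacy. *JASA*, 105.

# Appendix

## A Convergence of the Fitting Procedure

We prove Proposition 1 by a generalized conditional gradient argument (Bach, 2015). The divergence from an iterate to its Gibbs distribution serves as the optimality certificate, as in Nitanda et al. (2022, 2023).

Define $\mu_0=\nu$, $\hat\mu_j=\nu_{\theta_j}$ and $\mu_{j+1}=(1-\gamma)\mu_j+\gamma\hat\mu_j$, so that $y_j=\phi(\mu_j)$. Put $G_j=\mathrm{KL}(\mu_j\|\hat\mu_j)$ and $S_j=\mathcal L(\mu_j)-\inf\mathcal L$.

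By convexity of $\Psi$ and (3), every $\mu\ll\nu$ satisfies

$$
\mathcal L(\mu)\ge\Psi(\phi(D)-y_j)+\langle\theta_j,y_j-\phi(\mu)\rangle+\mathrm{KL}(\mu\|\nu)=\mathcal L(\mu_j)+\mathrm{KL}(\mu\|\hat\mu_j)-G_j .
$$

Hence $S_j\le G_j$. Pinsker's inequality gives $\|\hat y_j-y_j\|_\infty^2\le2G_j$. By (5), convexity of $\mathrm{KL}$, and (3),

$$
\mathcal L(\mu_{j+1})\le\mathcal L(\mu_j)-\gamma G_j+\frac{\kappa\gamma^2}2\|\hat y_j-y_j\|_\infty^2\le\mathcal L(\mu_j)-\frac\gamma2G_j .
$$

It follows that $S_{j+1}\le(1-\gamma/2)S_j$ and $G_j\le2S_j/\gamma$. Moreover $S_0\le\Psi(\phi(D)-y_0)\le2\kappa$. Therefore

$$
\|\hat y_j-y_j\|_\infty^2\le\frac{8\kappa}\gamma\,e^{-\gamma j/2},
$$

which gives the bound on the number of iterations.

At the stopping index, set $a_D=\phi(D)+\hat y_j-y_j$. Then $\|a_D-\phi(D)\|_\infty\le1/n$ and $\theta_j=\nabla\Psi(a_D-\phi(\nu_{\theta_j}))$. ∎

## B Regular Data

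We prove Corollary 1. Let $M=\lceil Rm\rceil$. For the analysis only, mark each of the $M$ reference points independently, marking a point $x$ with probability $NP(x)/R$. The number $K$ of marked points is binomial with mean $M/R\ge m$. Given $K$, the marked points are i.i.d. from $P$.

By Chebyshev's inequality, the event $K<M/(2R)$ has probability at most $4/m\le4\alpha^2$. The query error never exceeds $2$, so this event contributes $O(\alpha)$.

On the complement, let $P'$ be the empirical distribution of the marked points. Then $P'\le2R\nu$, so $\mathrm{KL}(P'\|\nu)\le\log(eR)$. Since $K\ge m/2$ and $n\ge m$, the maximal inequality used in (8) shows that $\phi(P')$ and $\phi(D)$ are both within $O(\alpha)$ of $\phi(P)$ in expectation.

Under either condition on $n$, (7) gives $\kappa\ge m\log(eR)/48$. Lemma 2 applied to $P'$ therefore bounds the expected bias by $O(\alpha)$. By (8), the sampling error is at most $2\alpha$. ∎

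## C Sampling Error

We prove Lemma 4. Since $n\ge r$, there is a dataset $D$ in which each $g\in[r]$ has frequency $w_g\in[1/(2r),2/r]$. Let $\lambda_g$ be the probability of $g$ under $\mu_D$, and let $\hat\lambda_g$ be its frequency in the synthetic sample. Let $\alpha$ be the error of the sampler. We may assume $\alpha\le1/8$.

The queries $\sigma_g$ give $\mathbb E\|\hat\lambda-w\|_1\le\alpha$. By Jensen's inequality $\|\lambda-w\|_1\le\alpha$, and so $\mathbb E\|\hat\lambda-\lambda\|_1\le2\alpha$.

At least $r/2$ indices satisfy $|\lambda_g-w_g|\le1/(4r)$. For these, $1/(4r)\le\lambda_g\le9/(4r)\le1/2$. The binomial variable $m\hat\lambda_g$ then has variance $v\ge m/(8r)$ and fourth central moment at most $3v^2+v$. By (10),

$$
m\,\mathbb E|\hat\lambda_g-\lambda_g|\ge\frac v{\sqrt{3v+1}}\ge\frac12\min\{v,\sqrt v\}.
$$

Summing over these indices gives

$$
2\alpha\ge\frac r{4m}\min\Big\{\frac m{8r},\sqrt{\frac m{8r}}\Big\}\ge\frac1{32}\min\Big\{1,\sqrt{\frac rm}\Big\},
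$$

which proves the lemma. ∎
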